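# Affine Positive Linearizations of the Riccati Equation and Their Least Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Lin obtain the solution of a Lyapunov equation from the Perron–Frobenius vector of a linear positive system, but use a nonlinear system for the algebraic Riccati equation. We determine the cost of a linear one for the continuous-time equation with $n$ states. Fix nonzero input and output matrices. Consider generators that are affine in the state matrix $A$ and, for generic $A$, have a simple dominant eigenvalue whose eigenline is rationally equivalent to the Riccati solution. If all these systems preserve one cone, the least possible dimension is exactly the Catalan number $\mathrm{Cat}_{n+1}\sim 4^{n+1}/\sqrt{\pi n^3}$, and for $n\ge2$ the cone cannot be polyhedral. Without a common cone, the least dimension lies between $2^n$ and $O(n^32^n)$. Within this class, positivity therefore squares the dimension, up to polynomial factors. The bound $2^n$ persists when the generator is rational in $A$ and affine in a tuning parameter.

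## 1 Introduction

The Riccati equation has long been connected with positivity. Its flow contracts several metrics on the positive definite matrices [6, 15, 17]. It is also the trace of a linear Hamiltonian flow on the Lagrangian Grassmannian [20]. The first description is positive but nonlinear. The second is linear, but the solution appears as an invariant subspace.

Following a fixed-point argument of Pates [18], Wu and Lin [23] recently treated Lyapunov and Riccati equations by Perron–Frobenius theory. For the Lyapunov equation they use the linear positive system
$$\dot X=A^\top X+XA+\alpha\,{\rm tr}(X)\,C^\top C, \tag{1}$$
where $\alpha$ is tuned until the dominant eigenvalue is zero. They observe that the same device does not make the Riccati equation linear, and they use a homogeneous nonlinear system instead. This leaves open whether some other linear positive system will do, and how large it must be.

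We answer this for the continuous-time equation with fixed $B\neq0$ and $C\ne0$. We call a family of linear systems a *linearization* if its generator is affine in $A$ and if, for generic $A$, its dominant eigenvalue is simple and the eigenline and the Riccati solution are rational functions of each other and of $A$. We call it *positive* if one cone is invariant for all $A$. There are two contributions.

1. The least dimension of a positive linearization is
$$\mathrm{Cat}_{n+1}=\binom{2n}{n}-\binom{2n}{n-2}=2,\ 5,\ 14,\ 42,\dots$$
It is attained by a system that is strictly positive exactly under controllability and observability. For $n\ge2$, no polyhedral cone works in any dimension.
2. Without positivity, dimension $O(n^32^n)$ suffices and $2^n$ is necessary. The latter bound also covers generators with an affine tuning parameter, as in (1).

The main result is the lower bound in the first item. The system attaining it is assembled from known ideas: Plücker coordinates, the monotonicity of Hamiltonian flows [6, 17], and convex hulls of embedded domains in flag manifolds (cf. [24]). The bound $2^n$ reflects the classical count of Riccati solutions [13]. We know of no earlier lower bound beyond that count.

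The closest work on the lower bound is that of Vinberg [22] and Benoist [1], who determined which irreducible representations of a semisimple group preserve a cone. We use their parity obstruction. A linearization, however, need not be a representation or respect changes of state coordinates. Such symmetry is a hypothesis in related exponential bounds for determinantal representations [14], whereas here a substitute must be derived. Positive realization theory [2, 16] also measures the cost of positivity, but for one transfer function on the orthant.

Section 2 gives the definitions. Section 3 constructs the positive system, and Section 4 proves that it is smallest. Section 5 removes the cone. The Lie theory that we need is collected in the Appendix.

*Notations:* $\mathbb S^n$ and $\mathbb S^n_+$ are the symmetric and the positive semidefinite matrices. The largest real part of an eigenvalue of $L$ is $s(L)$, and ${\rm adj}\,L$ is the adjugate. We write ${\rm col}(U,Y)$ for a column stack and $t^+=\max(t,0)$. The indicator vector of $J\subseteq[n]=\{1,\dots,n\}$ is $\mathbf 1_J$. A property holds for *generic* $A$ if it holds for all real $A$ outside the zero set of a nonzero polynomial.

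## 2 Preliminaries on Positive Systems Theory

**Definition 1 (Cone).** A *cone* in a finite-dimensional real space $\mathcal V$ is a closed convex cone $\mathcal K$ with nonempty interior and $\mathcal K\cap-\mathcal K=\{0\}$. Its dual is $\mathcal K^*$. The Lie algebra of its automorphism group is
$$\mathfrak{aut}(\mathcal K)=\{X: e^{tX}\mathcal K=\mathcal K\text{ for all }t\in\mathbb R\}.$$

**Definition 2 (Positive linear systems).** The system $\dot z=Lz$ is *positive* on $\mathcal K$ if $e^{tL}\mathcal K\subseteq\mathcal K$ for $t\ge0$. It is *strictly positive* if $e^{tL}(\mathcal K\setminus\{0\})\subseteq{\rm Int}\,\mathcal K$ for $t>0$.

**Fact 1 ([3, 19]).** *If $\dot z=Lz$ is positive on $\mathcal K$, then $s(L)$ is an eigenvalue with a right eigenvector in $\mathcal K$ and a left eigenvector in $\mathcal K^*$. Under strict positivity this eigenvalue is algebraically simple, no other eigenvalue has an eigenvector in $\mathcal K$, and the left eigenvector is positive on $\mathcal K\setminus\{0\}$.*

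Throughout, fix $B\ne0$, $C\neq0$ and $R\succ0$, and put $G=BR^{-1}B^\top$ and $Q=C^\top C$. The Riccati equation and its Hamiltonian matrix are
$$A^\top P+PA-PGP+Q=0,\qquad H(A)=\begin{bmatrix}-A&G\\ Q&A^\top\end{bmatrix}. \tag{2}$$
Call $A\in\mathbb R^{n\times n}$ *admissible* if $(A,B)$ is controllable and $(A,C)$ is observable. Generic $A$ is admissible.

The eigenvalues of $H(A)$ come in pairs $\pm\lambda_1,\dots,\pm\lambda_n$. Put
$$\chi(A)=\sum_i|{\rm Re}\,\lambda_i|,\qquad f(A,x)=\prod_{\text{all signs}}(x\pm\lambda_1\pm\dots\pm\lambda_n).$$
The product is a symmetric polynomial in the $\lambda_i^2$, so $f$ is a polynomial in $(A,x)$.

**Fact 2 ([13]).** *For admissible $A$, equation (2) has a unique solution $P(A)\succ0$, and $A-GP$ is stable. Moreover $H\,{\rm col}(I,P)={\rm col}(I,P)(GP-A)$, so $\chi(A)={\rm tr}(GP-A)$ is a root of $f(A,\cdot)$.*

We can now define the object of study.

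**Definition 3 (Linearization).** Let $L(A)=L_0+L_1(A)\in\mathbb R^{N\times N}$, with $L_1$ linear. We call $L$ a *linearization* of (2) of dimension $N$ if there are real rational maps $\rho$ and $\zeta$ such that, for generic $A$:

- (a) $s(L(A))$ is an algebraically simple eigenvalue of $L(A)$;
- (b) $P(A)=\rho(A,z)$ for every eigenvector $z$ of this eigenvalue;
- (c) $\zeta(A,P(A))$ is such an eigenvector.

It is *positive* if there is one cone on which $\dot z=L(A)z$ is positive for generic $A$.

**Remark 1.** The maps $L,\rho,\zeta$ and the cone may depend on $B,C,R$ in any way. Conditions (b) and (c) say that the eigenproblem and the equation are equivalent under arithmetic operations. For the Lyapunov equation with $A$ stable, the system
$$\dot w=0,\qquad \dot X=A^\top X+XA+wQ$$
on $\mathbb R_+\times\mathbb S^n_+$ has all these properties. Substituting $w=\alpha\,{\rm tr}X$ in its second equation gives (1).

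## 3 A strictly positive linear system

For $U,Y\in\mathbb R^{n\times n}$, let $\wedge(U,Y)\in\bigwedge^n\mathbb R^{2n}$ be the wedge product of the columns of ${\rm col}(U,Y)$. Put $\psi(X)=\wedge(I,X)$. Up to sign, the coordinates of $\psi(X)$ are the minors of $X$, including the empty minor $1$ and the entries of $X$.

Let $\mathcal V_n$ be the span of $\psi(\mathbb S^n)$. This is the Plücker span of the Lagrangian Grassmannian, and its dimension is $\mathrm{Cat}_{n+1}$ [8, Theorem 17.5]. Let $\mathcal K_n\subseteq\mathcal V_n$ consist of the nonnegative combinations of the vectors
$$\wedge(I-Z,Z),\qquad 0\preceq Z\preceq I .$$
Let $\mathcal L(A)$ be the $n$th additive compound of $H(A)$, defined by $e^{t\mathcal L}=\bigwedge^ne^{tH}$, restricted to the invariant subspace $\mathcal V_n$. It is linear in $(A,G,Q)$. The goal of this section is the following.

**Theorem 1.** *The system $\dot z=\mathcal L(A)z$ is positive on $\mathcal K_n$ for every $A$, and strictly positive if and only if $A$ is admissible. In that case its Perron–Frobenius vector is $\psi(P(A))$, with eigenvalue $\chi(A)$. Hence $\mathcal L$ is a positive linearization of dimension $\mathrm{Cat}_{n+1}$.*

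**Lemma 1.** *$\mathcal K_n$ is a cone in $\mathcal V_n$. If $U^\top Y\in\mathbb S^n_+$ and $\det(U+Y)>0$, then $\wedge(U,Y)\in\mathcal K_n$. This point is interior if and only if $U^\top Y\succ0$.*

*Proof.* The quantities $\det U$, $\det Y$ and $\det(U+Y)$ are linear functionals of $\wedge(U,Y)$. The generators of $\mathcal K_n$ form a compact set on which the last functional equals $1$, so $\mathcal K_n$ is closed and pointed. It contains $\psi(\mathbb S^n_+)$, which spans $\mathcal V_n$.

Put $S=U+Y$ and $Z=YS^{-1}$. Then $U^\top Y=S^\top(Z-Z^\top Z)S$. Hence $Z$ is symmetric, $0\preceq Z\preceq I$, and $\wedge(U,Y)=\det(S)\wedge(I-Z,Z)\in\mathcal K_n$.

If $U^\top Y$ is singular, then $\det U$ or $\det Y$ vanishes. Both are nonzero elements of $\mathcal K_n^*$, so the point lies on the boundary.

Otherwise the point is a positive multiple of $\psi(X)$ with $X\succ0$. Suppose $w\in\mathcal K_n^*$ vanishes there. For each vector $v$, the function $t\mapsto w(\psi(X+tvv^\top))$ is affine, nonnegative near $0$, and zero at $0$. It therefore vanishes identically. Repeating this step shows that $w\circ\psi=0$ on $X+\mathbb S^n_+$, so $w=0$. ∎

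**Proof of Theorem 1.** Let ${\rm col}(U(t),Y(t))=e^{tH}{\rm col}(I-Z,Z)$ with $0\preceq Z\preceq I$. Then
$$\tfrac{d}{dt}\,U^\top Y=Y^\top GY+U^\top QU, \tag{3}$$
so $U^\top Y\in\mathbb S^n_+$ for $t\ge0$. For $v\ne0$ this gives $|(U+Y)v|^2\ge|Uv|^2+|Yv|^2>0$. Thus $\det(U+Y)$ stays positive, and Lemma 1 gives positivity.

Let $A$ be admissible, and suppose $v^\top U(t)^\top Y(t)v=0$ for some $t>0$. By (3), the functions $u=Uv$ and $y=Yv$ satisfy $Cu=0$ and $B^\top y=0$ on $[0,t]$. Then $\dot u=-Au$ and $\dot y=A^\top y$. Observability gives $u=0$ and controllability gives $y=0$, so $v=0$. By Lemma 1 the system is strictly positive.

Conversely, if $v\neq0$ is unobservable, then $(u,y)=(e^{-At}v,0)$ is a solution. The trajectory from $Z=0$ therefore stays on the boundary. If $B^\top e^{A^\top t}v\equiv0$, use $(0,e^{A^\top t}v)$ and $Z=I$.

Finally, Fact 2 gives $\mathcal L\psi(P)=\chi\psi(P)$, and Fact 1 identifies this as the simple dominant eigenpair. The entries of $P$ are ratios of coordinates of $\psi(P)$. ∎

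**Remark 2.** For admissible $A$, Fact 1 shows that ${\rm adj}(\chi I-\mathcal L(A))\psi(0)$ is a nonzero multiple of $\psi(P)$. Thus $P(A)$ is one fixed rational function of $(A,\chi(A))$.

**Remark 3.** The eigenvalues of $\mathcal L$ are sums of $n$ eigenvalues of $H$. For admissible $A$, every nonzero trajectory in $\mathcal K_n$ therefore converges in Hilbert's metric at every exponential rate below $2|s(A-GP)|$. No parameter has to be tuned. For $n=2$, the cone is $\mathbb R_+\times\mathbb S^2_+\times\mathbb R_+$, we have $\psi(P)=(1,P,\det P)$, and the system is
$$\begin{aligned}\dot w&=-{\rm tr}(A)\,w+{\rm tr}(GX),\\ \dot X&=A^\top X+XA-{\rm tr}(A)X+wQ+\delta\,{\rm adj}\,G,\\ \dot\delta&={\rm tr}(A)\,\delta+{\rm tr}(X\,{\rm adj}\,Q).\end{aligned}$$

## 4 The least dimension

This section proves the main result.

**Theorem 2.** *For all $n\ge1$, $B\ne0$, $C\neq0$ and $R\succ0$, every positive linearization of (2) in the sense of Definition 3 has dimension at least $\mathrm{Cat}_{n+1}$.*

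The argument has three steps.

- a) Letting $A$ grow, we determine $s(L_1(A))$.
- b) The matrices $L_1(A)$ need not commute. From them we extract $n$ commuting generators of cone automorphisms, with a permutation symmetry.
- c) We bound the dimensions of $n+1$ eigenspaces of the sum of these generators.

### 4.1 The growth rate for large $A$

Let $\mathcal R$ be the ring of real polynomial functions of $(g,d)\in SL_n(\mathbb R)\times\mathbb R^n$. It is an integrally closed domain, because $SL_n$ is smooth and irreducible. Let $\mathcal E$ be its field of fractions, and put
$$\mathbf A=g\,{\rm diag}(d)\,g^{-1}.$$
Substituting $\mathbf A$ for $A$ embeds $\mathbb R(A)$ in $\mathcal E$. Let $O_J$ be the open orthant in which $d_i>0$ exactly for $i\in J$.

We shall use twice that *a bounded polynomial on $SL_n(\mathbb R)$ is constant*. Indeed, it is constant on each line $t\mapsto g(I+tE_{ij})$ with $i\ne j$, and these elementary matrices generate the group.

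At $\varepsilon=0$, the matrix $\varepsilon H(\mathbf A/\varepsilon)$ has the distinct eigenvalues $\pm d_i$. By the implicit function theorem its eigenvalues are $\pm\hat\lambda_i$, where $\hat\lambda_i=d_i+O(\varepsilon)\in\mathcal E[[\varepsilon]]$. These series converge for small $\varepsilon$ at each point where the numbers $\pm d_i$ are distinct. The roots of $f(\mathbf A/\varepsilon,\cdot)$ are the $2^n$ distinct nonzero series
$$\chi_J=\varepsilon^{-1}\Big(\sum_{i\in J}\hat\lambda_i-\sum_{i\notin J}\hat\lambda_i\Big),\qquad J\subseteq[n].$$

**Lemma 2.** *Let $p(A,x)$ be a nonzero real polynomial.*

- *(a) If $p(A,\chi(A))\neq0$ for generic $A$, then $p(\mathbf A/\varepsilon,\chi_J)\ne0$ for all $J$.*
- *(b) If $p(A,\chi(A))=0$ for generic $A$, then $p(\mathbf A/\varepsilon,\chi_J)=0$ for all $J$. In particular, $\deg_xp\ge2^n$.*

*Proof.* Take $(g,d)$ in a suitable dense open subset of $SL_n(\mathbb R)\times O_J$. For all small $\varepsilon>0$, the matrix $\mathbf A/\varepsilon$ avoids the exceptional set, and $\hat\lambda_i$ is real with the sign of $d_i$. Hence $\chi(\mathbf A/\varepsilon)=\chi_J$ there. Both claims follow, since these points are Zariski dense and the $\chi_J$ are distinct. ∎

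**Lemma 3.** *For every linearization there are a linear function $\ell$ and a constant $\gamma>0$ such that, for all real $(g,d)$,*
$$s(L_1(\mathbf A))=\ell(\mathbf A)+\gamma\sum_id_i^+ .$$

*Proof.* **Step 1: linearity on orthants.** Put $\mu(A)=s(L(A))$. It equals $z^\top Lz/z^\top z$ for $z=\zeta(A,P(A))$. By Remark 2, there is a rational function $m$ with $\mu(A)=m(A,\chi(A))$ for generic $A$.

By Lemma 2, $\mu_J=m(\mathbf A/\varepsilon,\chi_J)$ is a well-defined Laurent series, and $\varepsilon\mu_J$ is an eigenvalue of $L_1(\mathbf A)+\varepsilon L_0$. Being a root of a monic polynomial over $\mathcal E[[\varepsilon]]$, the series $\varepsilon\mu_J$ has no negative powers. Its constant term $\nu_J$ is an eigenvalue of $L_1(\mathbf A)$, so $\nu_J\in\mathcal R$.

On a dense subset of $SL_n(\mathbb R)\times O_J$ we have
$$\nu_J=\lim_{\varepsilon\downarrow0}\varepsilon\mu(\mathbf A/\varepsilon)=s(L_1(\mathbf A)).$$
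By continuity this equality holds on the closure. The right side is positively homogeneous in $d$, so $\nu_J$ is linear in $d$.

**Step 2: the coefficients.** Put $D_i=gE_{ii}g^{-1}$. Evaluating at $d=\pm\mathbf 1_{\{i\}}$ gives
$$s(L_1(\mathbf A))=\sum_i\big(b_i(g)d_i+\gamma_i(g)d_i^+\big),$$
where $b_i$ and $\gamma_i$ are polynomials and
$$\gamma_i=s(L_1(D_i))+s(-L_1(D_i))\ge0.$$
Evaluating at $d=\pm\mathbf 1_{[n]}$ gives $\sum_i\gamma_i=s(L_1(I))+s(-L_1(I))$. So each $\gamma_i$ is bounded, hence constant. The range of $D_i$ does not depend on $i$, so all $\gamma_i$ equal one number $\gamma\ge0$.

The Galois group of $\mathbb R(\mathbf A,d)$ over $\mathbb R(\mathbf A)$ permutes the $\hat\lambda_i$. Therefore $\chi_\emptyset$ has coefficients in $\mathbb R(\mathbf A)$, and $\nu_\emptyset=\sum_ib_id_i$ lies in $\mathbb R(\mathbf A)$. As an eigenvalue of $L_1(\mathbf A)$, it is integral over $\mathbb R[\mathbf A]$. It is thus a polynomial $\ell(\mathbf A)$, which is linear by homogeneity.

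**Step 3: $\gamma\neq0$.** Suppose $\gamma=0$. Then no series $\mu_J-\ell(\mathbf A/\varepsilon)$ has negative powers. By symmetry in the roots $\chi_J$ of $f$,
$$\prod_J\big(x-\mu_J+\ell(\mathbf A/\varepsilon)\big)=q(\mathbf A/\varepsilon,x)$$
for some $q\in\mathbb R(A)[x]$. The roots of $q$ are eigenvalues of $L(A)-\ell(A)I$. Its coefficients are therefore integral over $\mathbb R[A]$, hence polynomials. They produce no negative powers of $\varepsilon$, so they are constants.

For generic $A$, the number $\mu(A)-\ell(A)$ is a root of this fixed polynomial. By continuity it is constant, so $\mu$ is affine. A nonzero column of ${\rm adj}(\mu(A)I-L(A))$ is then a dominant eigenvector that is polynomial in $A$. By Definition 3(b), $P$ is rational in $A$, and hence so is $\chi$. This contradicts Lemma 2(b). ∎

Now suppose the linearization is positive on $\mathcal K$. By continuity, positivity holds for all $A$. Letting $t\downarrow0$ in $e^{tL(\pm A/t)}$ shows that both $e^{\pm L_1(A)}$ preserve $\mathcal K$. The linear map $M(A)=(L_1(A)-\ell(A)I)/\gamma$ therefore satisfies
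$$M(A)\in\mathfrak{aut}(\mathcal K)\ \text{ for all }A,\qquad s(M(\mathbf A))=\sum_id_i^+ . \tag{4}$$
The rest of the proof uses only (4).

### 4.2 Commuting generators

**Lemma 4.** *Let $\mathcal K\subseteq\mathcal V$ be a cone and $\mathfrak h\subseteq\mathfrak{aut}(\mathcal K)$ a Lie algebra. There are irreducible $\mathfrak h$-modules $\mathcal W_j$, each with an invariant cone, such that $\sum_j\dim\mathcal W_j\le\dim\mathcal V$ and $s(X)=\max_js(X|_{\mathcal W_j})$ for all $X\in\mathfrak h$.*

*Proof.* We use induction on the dimension. If $\mathcal V$ is irreducible, there is nothing to prove. Otherwise let $\mathcal V'$ be a maximal proper submodule.

Suppose $\mathcal V'$ meets ${\rm Int}\,\mathcal K$. The left eigenvector in Fact 1 does not vanish on $\mathcal V'$, so $s(X)=s(X|_{\mathcal V'})$. Apply the induction hypothesis to $\mathcal V'$ with the cone $\mathcal K\cap\mathcal V'$.

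If not, separation gives a nonzero element of $\mathcal K^*$ that annihilates $\mathcal V'$. The set of all such elements is invariant, so it spans the irreducible module $(\mathcal V/\mathcal V')^*$. Its dual is an invariant cone in $\mathcal V/\mathcal V'$.

Let $\mathcal V''$ be the span of $\mathcal K\cap\mathcal V'$. The right eigenvector in Fact 1 either lies in $\mathcal V''$ or has nonzero image in $\mathcal V/\mathcal V'$. So $s(X)$ is attained on one of these two modules. Keep $\mathcal V/\mathcal V'$, and apply the induction hypothesis to $\mathcal V''$ if it is nonzero. ∎

Apply Lemma 4 to the Lie algebra $\mathfrak h$ generated by all $M(A)$. Replace $\mathcal V=\mathbb R^N$ by $\bigoplus_j\mathcal W_j$, the cone by the product cone, and $\mathfrak h$ by its image. This preserves (4) and does not increase the dimension.

By Fact 1, a central element of $\mathfrak h$ has a real eigenvalue on each $\mathcal W_j$. By irreducibility it is a scalar there. Lemma 7(a) now gives
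$$\mathfrak h\subseteq\mathfrak g:=[\mathfrak h,\mathfrak h]\oplus\bigoplus_j\mathbb R\,I_{\mathcal W_j}\subseteq\mathfrak{aut}(\mathcal K),$$
with $[\mathfrak h,\mathfrak h]$ semisimple. Moreover, $\mathfrak g_{\mathbb C}$ is the Lie algebra of a connected reductive algebraic group $\Gamma\subseteq GL(\mathcal V_{\mathbb C})$.

**Lemma 5.** *There are commuting real diagonalizable $T_1,\dots,T_n\in\mathfrak g$ with the following properties.*

- *(a) Their joint spectrum lies in $[0,1]^n$ and contains $\{0,1\}^n$.*
- *(b) Let $\mathfrak z$ be the centralizer of $T_0=\sum_iT_i$ in $\mathfrak g$. On every $\mathfrak z$-submodule of $\mathcal V$, the joint spectrum is invariant under permutations of the coordinates.*

*Proof.* **Step 1: averaging eigenvalues.** Factor the characteristic polynomial of $X=M(\mathbf A)$ into monic irreducibles over $\mathcal E$. Each factor lies in $\mathcal R[x]$, because $\mathcal R$ is integrally closed, and is homogeneous in $(x,d)$. The mean of its roots is therefore $\sum_ic_i(g)d_i$, with polynomials $c_i$.

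At a real point this mean is real and at most $s(X)=\sum_i d_i^+$. Taking $d=\pm\mathbf 1_{\{i\}}$ gives $0\le c_i\le1$. Hence $c=(c_1,\dots,c_n)$ is a constant vector in $[0,1]^n$. Call it the *type* of the factor.

By (4) and Fact 1, $\mathbf 1_J\cdot d$ is an eigenvalue of $X$ on $SL_n(\mathbb R)\times O_J$. So $x-\mathbf 1_J\cdot d$ is a factor, and every $\mathbf 1_J$ is a type.

Let $\Pi_c$ be the spectral projector of $X$ belonging to all factors of type $c$. Its entries lie in $\mathcal E$. Define
$$T_i=\sum_cc_i\Pi_c .$$

**Step 2: membership in $\mathfrak g$.** The map that sends an element algebraic over $\mathcal E$ to the mean of its conjugates is $\mathbb Q$-linear, being the normalized field trace. It sends an eigenvalue of type $c$ to $c\cdot d$. Taking the coefficient of $d_i$ gives a $\mathbb Q$-linear function on the span of the eigenvalues, with value $c_i$ on those of type $c$. By Lemma 7(b), $T_i\in\mathfrak g\otimes\mathcal E$.

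Let $\Omega\subseteq SL_n(\mathbb C)\times\mathbb C^n$ be the Zariski open set on which all $\Pi_c$ are regular. It is connected and contains real points. The rank of $\Pi_c$ equals its trace and is constant on $\Omega$. Evaluating the $T_i$ at a real point of $\Omega$ gives matrices that satisfy (a).

**Step 3: symmetry.** We first show that the tuples $(T_1,\dots,T_n)$ at any two points of $\Omega$ are conjugate under $\Gamma$. Choose $a\in\mathbb R^n$ so that $c\mapsto c\cdot a$ separates the types. Then $\sum_i a_iT_i$ is semisimple with fixed eigenvalues. A Cartan subalgebra contains only finitely many matrices with these eigenvalues. By Lemma 7(c), $\sum_i a_iT_i$ ranges in finitely many disjoint closed conjugacy classes, and by connectedness it stays in one. Each $T_i$ is a fixed polynomial in $\sum_i a_iT_i$, so the claim follows.

Next, permute the coordinates of $d$ and multiply $g$ on the right by the corresponding signed permutation matrix of determinant one. This substitution fixes $\mathbf A$, and hence $X$. It permutes the irreducible factors, acting on their types by the coordinate permutation. It therefore preserves $\Omega$ and permutes $T_1,\dots,T_n$ accordingly.

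Consequently, at the chosen real point, every permutation of $T_1,\dots,T_n$ is induced by conjugation with an element of $\Gamma$. Such an element centralizes $T_0$. By Lemma 7(c), the centralizer of $T_0$ in $\Gamma$ is connected. Its Lie algebra is $\mathfrak z_{\mathbb C}$, so it preserves the complexification of every $\mathfrak z$-submodule. This proves (b). ∎

### 4.3 Counting dimensions

**Lemma 6.** *For $0\le k\le n$,*
$$\dim\ker(T_0-kI)\ge\binom nk^2-\binom n{k-1}\binom n{k+1}.$$

*Proof.* Extend the span of the $T_i$ to a maximal commutative subspace $\mathfrak a\subseteq\mathfrak g$ of real diagonalizable matrices. Let $W$ be the Weyl group of the roots of $\mathfrak a$ in $\mathfrak z$; see Lemma 7(d). It fixes $T_0$. For a weight $\tau\in\mathfrak a^*$ of $\mathcal V$, write
$$r(\tau)=(\tau(T_1),\dots,\tau(T_n))\in[0,1]^n.$$

**Step 1: an even highest weight.** Choose $u_1>\dots>u_k>0>u_{k+1}>\dots>u_n$. Choose $h\in\mathfrak a$ on which no root vanishes and which separates the weights of $\mathcal V$. Take it so close to $\sum_i u_iT_i$ that, for all weights $\sigma,\tau$,
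$$r(\sigma)\cdot u<r(\tau)\cdot u\ \Longrightarrow\ \sigma(h)<\tau(h). \tag{5}$$
Call a root positive if it is positive on $h$.

By Fact 1, $h$ has a dominant eigenvector $v\in\mathcal K$. It is a weight vector, and its weight $\Lambda$ has the largest value at $h$. All positive root spaces therefore annihilate $v$. By (5) and Lemma 5(a), $r(\Lambda)=\mathbf 1_{[k]}$.

For a simple root $\beta$, take the triple $(e_\beta,\beta^\vee,e_{-\beta})$ of Lemma 7(d). The matrix $\exp(\pi(e_\beta-e_{-\beta}))$ is the image of $-I\in SL_2(\mathbb R)$, so it sends $v$ to $(-1)^{\Lambda(\beta^\vee)}v$. It also preserves $\mathcal K$, which is pointed. Hence every $\Lambda(\beta^\vee)$ is even.

Let $\mathfrak s\subseteq\mathfrak z$ be the split algebra generated by these triples. The $\mathfrak s$-module generated by $v$ is irreducible of highest weight $\Lambda$, and lies in $\ker(T_0-kI)$.

Give $W\Lambda$ the Bruhat order $\le$. This is the order generated by the relations $\tau<w\tau$, where $w$ is a reflection and $\tau(h)<(w\tau)(h)$. By Lemma 8,
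$$\dim\ker(T_0-kI)\ge\#\{(\sigma,\tau)\in(W\Lambda)^2:\sigma\le\tau\}. \tag{6}$$

**Step 2: every $k$-subset occurs in $W\Lambda$.** Consider the $\mathfrak z$-module generated by $v$. Its weights are obtained from $\Lambda$ by subtracting positive roots, and they form a $W$-invariant set. They therefore lie in ${\rm conv}(W\Lambda)$.

By Lemma 5(b), each $\mathbf 1_J$ with $|J|=k$ is the image under $r$ of one of these weights. Since $\mathbf 1_J$ is an extreme point of the cube, it belongs to $r(W\Lambda)$. Also, every vector in $r(W\Lambda)$ has coordinate sum $k$, because $W$ fixes $T_0$.

**Step 3: lifting the order on subsets.** For $y\in\mathfrak a$, let $F(y)$ be the set of maximizers of $\tau(y)$ over $W\Lambda$. We claim that $F(y)$ has a greatest element.

Let $\tau$ be maximal in $F(y)$ for the Bruhat order, and let $\delta>0$ be small. A reflection that takes $\tau$ out of $F(y)$ decreases $\tau(y+\delta h)$. A reflection that keeps it in $F(y)$ cannot increase this value, by maximality. Hence $\tau$ is dominant for the chamber containing the regular element $y+\delta h$. An orbit has only one such point, which proves the claim.

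For $|J|=k$, put $y_J=\sum_{i\in J}T_i$. By Step 2,
$$F(y_J)=\{\tau\in W\Lambda:r(\tau)=\mathbf 1_J\}.$$
Let $\tau_J$ be its greatest element. The $\tau_J$ are distinct.

Suppose $J'$ arises from $J$ by replacing $i\in J$ with $i+1\notin J$. Then $F(y_J+y_{J'})$ consists of those $\tau$ for which $r(\tau)$ lies on the segment from $\mathbf 1_J$ to $\mathbf 1_{J'}$. Since $u_i>u_{i+1}$, (5) shows that its greatest element lies in $F(y_J)$, and so equals $\tau_J$. Thus $\tau_{J'}\le\tau_J$.

Repeating this move gives $\tau_{J'}\le\tau_J$ whenever the sorted elements satisfy $j_1\le j_1',\dots,j_k\le j'_k$. Such pairs $(J,J')$ are the semistandard tableaux with two columns of length $k$ and entries in $[n]$. By the dual Jacobi–Trudi formula [8, Appendix A], their number is $\binom nk^2-\binom n{k-1}\binom n{k+1}$. Now apply (6). ∎

**Proof of Theorem 2.** The eigenspaces of $T_0$ are independent. Lemma 6 and Vandermonde's identity give
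$$N\ge\sum_{k=0}^n\left[\binom nk^2-\binom n{k-1}\binom n{k+1}\right]=\binom{2n}n-\binom{2n}{n-2}=\mathrm{Cat}_{n+1}.\qquad∎$$

### 4.4 Discussion

The $2^n$ vertices of the cube in Lemma 5 correspond to the $2^n$ branches of the Riccati solution. An invariant cone forces an even highest weight, and this yields one dimension for every comparable *pair* of vertices of equal size. Property (4) also restricts the shape of the cone.

**Corollary 1.** *For $n\ge2$, no linearization of (2) is positive on a polyhedral cone. In particular, none consists of Metzler matrices.*

*Proof.* A one-parameter group of automorphisms of a polyhedral cone fixes every extreme ray. The matrices $M(A)$ in (4) are then simultaneously diagonal, so $A\mapsto s(M(A))$ is subadditive. By (4) and continuity, this function vanishes at $E_{12}$ and $E_{21}$. But it equals $1$ at $E_{12}+E_{21}$. ∎

## 5 Linearizations without a common cone

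We now show that the common cone is responsible for the base $4$. We also show that an affine tuning parameter cannot bring the dimension below $2^n$.

**Theorem 3.** *Let $B\neq0$, $C\ne0$ and $R\succ0$.*

- *(a) Let $L(A,\alpha)$ be an $N\times N$ matrix, rational in $A$ and affine in $\alpha$, with $\det L\not\equiv0$. Let $\rho$ be a rational map. Suppose that for generic $A$ there is a real $\alpha$ such that $\ker L(A,\alpha)$ is a line and $P(A)=\rho(A,\alpha,z)$ for all nonzero $z$ on it. Then $N\ge2^n$. In particular, every linearization has $N\ge2^n$.*
- *(b) There is a linearization of dimension $(2n+1)(4n^2+1)2^n$.*

*Proof.* (a) For each irreducible factor $p$ of $\det L$ in $\mathbb R(A)[\alpha]$, work in the field $\mathbb R(A)[\alpha]/(p)$. Retain $p$ if the kernel of $L$ over this field is spanned by one vector at which $\rho$ is defined. For each retained $p$, form the characteristic polynomial of the field element ${\rm tr}(G\rho-A)$ over $\mathbb R(A)$.

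The product of these polynomials has degree at most $\deg_\alpha\det L\le N$. For generic $A$, the given $\alpha$ is a root of a retained factor, so the product vanishes at $\chi(A)$. Lemma 2(b) gives $N\ge2^n$. For a linearization, apply this to $L(A)-\alpha I$.

(b) The construction combines a companion form in the style of Kostant [11] with the device of turning a linear recursion into a determinant [21]. Write
$$\det(xI-H)=x^{2n}+\sum_{j=1}^n a_{2j}x^{2n-2j}.$$

**Step 1: a determinant of size $2^n$.** On $\mathbb R^{2n+1}$ with basis $v_{-n},\dots,v_n$, take the split symmetric form whose nonzero values are $\langle v_i,v_{-i}\rangle=(-1)^i$. Define
$$S_0v_i=v_{i+1}\ \ (i<n),\qquad S_jv_j=v_{1-j},\quad S_jv_{j-1}=v_{-j}\ \ (1\le j\le n),$$
with all other images zero. These maps are skew for the form.

Put $S=S_0-\frac12\sum_ja_{2j}S_j$. In its directed graph, every simple cycle passes through $v_0$ and has exactly one backward edge. There are two cycles of each length $2j$, both of weight $-a_{2j}/2$. Hence $\det(xI-S)=x\det(xI-H)$.

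Let $\varrho$ be twice the spin representation of this split orthogonal algebra [8, Lecture 20]. It is real of dimension $2^n$, and $\varrho(S)$ has eigenvalues $\pm\lambda_1\pm\dots\pm\lambda_n$. The matrix $\varrho(S_0)$ is nilpotent. Put
$$K_j=-\tfrac12(I-\varrho(S_0))^{-1}\varrho(S_j).$$
Replacing each $\lambda_i$ by $\lambda_i/x$ in $\det(I-\varrho(S))$ gives
$$x^{-2^n}f(A,x)=\det\Big(I-\sum_ja_{2j}x^{-2j}K_j\Big). \tag{7}$$

**Step 2: generating the coefficients linearly.** Take $2n+1$ copies of $\mathbb R^{2n\times2n}\oplus\mathbb R$, numbered $0,\dots,2n$. Let $\Theta$ annihilate the last copy and map copy $i-1$ to copy $i$ by
$$(D,a)\mapsto\Big(HD-\tfrac1i{\rm tr}(HD)I,\ -\tfrac1i{\rm tr}(HD)\Big).$$
This is the Faddeev–LeVerrier recursion. The operator $\Theta$ is nilpotent and linear in $H$.

Let $\xi=(I,1)$ in copy $0$, and let $\eta_j^\top$ read the scalar in copy $2j$. Then $\eta_j^\top\Theta(xI-\Theta)^{-1}\xi=a_{2j}x^{-2j}$. Define
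$$L(A)=I\otimes\Theta+\sum_jK_j\otimes\xi\eta_j^\top\Theta .$$
This matrix is affine in $A$ and has the stated size $N$. The matrix determinant lemma and (7) give
$$\det(xI-L(A))=x^{N-2^n}f(A,x).$$

**Step 3: checking Definition 3.** For admissible $A$, the number $\chi(A)>0$ is a simple eigenvalue, and all others have smaller real part. This gives condition (a). The eigenvalue equals $z^\top Lz/z^\top z$, so Remark 2 gives condition (b).

Over an algebraic closure of $\mathbb R(A)$, the roots of $f$ are distinct and nonzero. Thus ${\rm adj}(xI-L)\ne0$ at each root. Choose a real vector $w$ outside the kernels of these finitely many matrices. Then
$$\zeta(A,P)={\rm adj}\big({\rm tr}(GP-A)I-L(A)\big)w$$
is a dominant eigenvector for generic $A$, which gives condition (c). ∎

**Remark 4.** For admissible $A$, the system in part (b) has a simple, strictly dominant eigenvalue. It is therefore strictly positive on an ellipsoidal cone that depends on $A$. By Theorem 2, no single cone serves all $A$ once $n$ is large.

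## 6 Conclusion

The continuous-time Riccati equation has a linear Perron–Frobenius description, but an exponentially large one. Among affine generators whose simple dominant eigenline is rationally equivalent to the solution, the least dimension is exactly $\mathrm{Cat}_{n+1}$ with a common cone. Without one it is $2^n$, up to a factor $O(n^3)$. The nonlinear system of [23] needs only $n(n+1)/2$ states.

Three questions remain open. For positive systems with an affine tuning parameter, our results place the least dimension only between $2^n$ and $\mathrm{Cat}_{n+1}$. We do not know whether Theorem 2 holds without condition (c) of Definition 3. The discrete-time equation, where affine dependence on $A$ is not natural, is not treated here.

## Appendix

**Lemma 7 (standard facts).**

- *(a) A real matrix Lie algebra acting completely reducibly is the direct sum of its center and its derived algebra, and the latter is semisimple [7, Ch. I, §6]. A complex semisimple matrix Lie algebra is the Lie algebra of a connected algebraic group [4, §7].*
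- *(b) (Chevalley; see [4, §§4 and 7].) Let $X$ lie in the Lie algebra of a linear algebraic group over an algebraically closed field of characteristic zero. Let $\varphi$ be a $\mathbb Q$-linear map from the $\mathbb Q$-span of the eigenvalues of $X$ into that field. Then the operator acting as $\varphi(\lambda)$ on the generalized eigenspace of each eigenvalue $\lambda$ lies in the same Lie algebra.*
- *(c) In the Lie algebra of a connected reductive complex group, every semisimple element is conjugate into a fixed Cartan subalgebra, has a closed conjugacy class, and has a connected centralizer in the group [4, §§9 and 11].*
- *(d) Let $\mathfrak g$ be the direct sum of a real semisimple matrix Lie algebra and a center of real diagonalizable matrices. Let $\mathfrak a\subseteq\mathfrak g$ be a maximal commutative subspace of real diagonalizable matrices, and let $\mathfrak z$ be the centralizer of an element of $\mathfrak a$. The nonzero weights of $\mathfrak a$ in $\mathfrak z$ form a possibly non-reduced root system. Each root $\beta$ has an $\mathfrak{sl}_2$-triple $(e_\beta,\beta^\vee,e_{-\beta})$ in $\mathfrak z$, with $e_{\pm\beta}$ of weight $\pm\beta$ and coroot $\beta^\vee\in\mathfrak a$. The Weyl group permutes the weights of every $\mathfrak z$-invariant subspace [10, Chs. VI–VII]. By Serre's theorem, the triples of the simple roots generate a split semisimple algebra $\mathfrak s$ with the same Weyl group (cf. [5, §7]).*

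The next lemma is a simple case of standard monomial theory [12]. We include the argument, which goes back to Hodge [9].

**Lemma 8.** *With $\mathfrak s$, $\mathfrak a$, $W$ and $h$ as in Lemma 6, let $\Lambda$ be dominant, with $\Lambda(\beta^\vee)$ an even integer for all simple roots $\beta$. The irreducible $\mathfrak s$-module of highest weight $\Lambda$ has dimension at least the number of pairs $\sigma\le\tau$ in $W\Lambda$.*

*Proof.* Work over $\mathbb C$. Let $\mathcal U$ be the irreducible $(\mathfrak s+\mathfrak a)$-module of highest weight $\Lambda/2$. For $\tau\in W\Lambda$, let $v_\tau$ span the weight space of $\tau/2$. Let $p_\tau$ be the corresponding coordinate in the weight decomposition.

Let $\mathcal N$ be the unipotent group generated by the positive root spaces of $\mathfrak s$. Let $\mathcal Y_\sigma$ be the Zariski closure of $\mathbb C\mathcal Nv_\sigma$. It is irreducible and $\mathcal N$-invariant.

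Up to scale, each $v_\sigma$ lies in the orbit of $v_\Lambda$ under the group of $\mathfrak s$. Hence, for $x\in\mathcal Y_\sigma$, the tensor $x\otimes x$ lies in the module generated by $v_\Lambda\otimes v_\Lambda$, which is irreducible of highest weight $\Lambda$. It therefore suffices to show that the products $p_\sigma p_\tau$ with $\sigma\le\tau$ are linearly independent on $\bigcup_\sigma\mathcal Y_\sigma$.

We use two properties. First, $p_{\sigma'}$ vanishes on $\mathcal Y_\sigma$ if $\sigma'(h)<\sigma(h)$, because $\mathcal N$ raises weights. Second, $v_\tau\in\mathcal Y_\sigma$ if $\sigma\le\tau$. Indeed, for a single reflection in a positive root $\beta$, the leading coefficient of the polynomial $t\mapsto\exp(te_\beta)v_\sigma$ is a nonzero multiple of $v_\tau$. The general case follows by iteration.

Suppose $\sum_{\sigma\le\tau}c_{\sigma\tau}p_\sigma p_\tau=0$ is a nontrivial relation. Among the first indices of nonzero coefficients, choose $\sigma$ with $\sigma(h)$ largest. On $\mathcal Y_\sigma$ the relation becomes
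$$p_\sigma\sum_{\tau\ge\sigma} c_{\sigma\tau}p_\tau=0.$$
Since $\mathcal Y_\sigma$ is irreducible and $p_\sigma(v_\sigma)\ne0$, the sum vanishes on $\mathcal Y_\sigma$. Evaluating it at each $v_\tau$ gives $c_{\sigma\tau}=0$ for all $\tau\ge\sigma$, a contradiction. ∎
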